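# Speedup Limits of Anarchic Federated Learning with Count-Scaled Delayed Gradient Averaging

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Recent federated learning (FL) algorithms let clients choose how much to compute and keep computing while they communicate. In the AFL-DGA algorithm of Li and Gong, the server broadcasts only gradients, and the correction rule of their Section 3.2 has each client multiply the broadcast by its own local iteration count. In this paper, we study how much speedup this rule allows under *any* server. We consider $N\ge2$ clients, $T$ rounds, a fixed delay, and bounded, non-constant i.i.d. counts. Error is the worst-case expected squared gradient norm over smooth, non-convex, heterogeneous losses in unrestricted dimension.

If counts are not reported and $T$ is at least polylogarithmic in $N$, every server has error $\Omega(1/\sqrt T)$, even with exact gradients. A simple server matches this bound when the gradient variance is $O(N)$. If counts are reported and the server may broadcast a full model $S$ times, then for fixed positive variance and $T\ge N$, the rate $O(1/\sqrt{NT})$ is attainable if and only if $S+T/N=\Omega(N)$. Finally, with noisy gradients and large $T$, the averaging server of AFL-DGA has error $\Theta((NT)^{-1/3})$ at its best constant stepsize.

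## KEYWORDS

federated learning, delayed gradient, lower bound, linear speedup

## 1 INTRODUCTION

Federated learning (FL) trains a shared model on data that remain with the clients. A central goal of its theory is *linear speedup*: with $N$ clients and $T$ rounds, the error should be $O(1/\sqrt{NT})$. In practice, clients compute at different speeds and messages arrive late, so one wants this rate with little coordination.

Li and Gong [1] address both difficulties with Anarchic Federated Learning with Delayed Gradient Averaging (AFL-DGA). In round $t$, client $i$ runs any number $K_i^t$ of local iterations and reports its average gradient. When the global gradient arrives, the client replaces its $K_i^t$ local gradients by $K_i^t$ copies of the global one. Models are never exchanged. The rate $O(1/\sqrt{NT})$ is stated in [1, Corollary 1].

Under this rule, clients with different counts move different distances, and no later correction is designed to remove the difference. A better server might compensate. It could smooth its broadcasts, make large jumps, or infer the clients' positions and steer them back together. We ask how far any such server can improve the rate.

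Our contributions, all for i.i.d. counts and smooth non-convex losses, are the following:

- We prove that if counts are not reported, every server has error $\Omega(1/\sqrt T)$ once $T$ is at least polylogarithmic in $N$. We give a matching server for gradient variance $O(N)$. Thus, beyond a constant number, additional clients give no speedup.
- We allow reported counts and $S$ model broadcasts, and find the threshold for linear speedup. For noisy gradients and $T\ge N$, it is $S+T/N=\Omega(N)$.
- We show that with noisy gradients and large $T$, the averaging server of [1] has the tight rate $(NT)^{-1/3}$. Hence the rate stated in [1] does not hold for this correction rule.

Section 2 discusses earlier work. Section 3 describes the protocol and our server. Section 4 states the results, and Section 5 concludes. The proofs are in the appendices.

## 2 RELATED WORK

We discuss three lines of work that are closest to this paper.

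**Federated Learning with Heterogeneous Computations and Delays.** Wang et al. [2] show that unequal counts bias model averaging, and they remove the bias by normalization. Anarchic FL [3] also allows arbitrary participation. In both, clients restart from a server model. DGA [4] exchanges only gradients but uses equal counts. LOSCAR-SGD [5] combines unequal counts with delayed corrections on homogeneous data, and it exchanges model coordinates. The effect studied here needs both unequal counts and gradient-only corrections, which is the combination in [1].

**Training with Unsynchronized Models.** Yu et al. [6] observe experimentally that errors accumulate under gradient averaging when messages are lost, and they prove linear speedup for model averaging. Nadiradze et al. [7] show that inconsistent models can slow down SGD. Kale et al. [8] note that models updated only by delayed gradients may separate. These works concern particular algorithms, whereas our Theorems 1 and 3 hold for all servers.

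**Lower Bounds for Non-Convex Optimization.** The bounds of Carmon et al. [9] and Arjevani et al. [10] correspond to errors of order $1/T$ for $T$ exact gradients and $1/\sqrt{NT}$ for $NT$ noisy gradients. They let the algorithm choose its query points, so they do not exclude linear speedup. For the present protocol, Theorem 1 exceeds the second bound by a factor $\sqrt N$. We borrow chain functions from [9], randomly masked gradients from [10], and hidden random directions from [11]. Bounding concentration by characteristic functions is also classical [12].

## 3 COUNT-SCALED DELAYED GRADIENT AVERAGING

In this section, we formulate the protocol with a general server. We then present our server and explain the ideas behind the bounds.

### 3.1 System Setting and Problem Formulation

The clients seek a stationary point of $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$, starting from $0$. Every client participates in every round.

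In round $t$, client $i$ runs $K_i^t\le K_m$ SGD iterations with stepsize $\eta\in(0,1/L]$ and reports the average $\bar g_i^t$ of its gradients. The server then broadcasts one vector $u^t$ to all clients. It arrives at the end of round $t+D$, and client $i$ adds $\eta K_i^t\bar g_i^t-K_i^tu^t$ to its model. The rule of [1, Section 3.2] is the *averaging server*
$$u^t=\eta\bar g^t,\qquad \bar g^t=\frac1N\sum_i\bar g_i^t .$$

Define the *base models* by
$$x_i^t=x_i^{t-1}-K_i^tu^t,\qquad x_i^t=0\ \text{ for }t\le0. \tag{1}$$
Every gradient of client $i$ in round $t$ is then queried at
$$x_i^{t-D-1}-\eta\cdot(\text{sum of its gradients since the start of round }t-D). \tag{2}$$
This sum has at most $H=(D+1)K_m$ terms.

A *standard* server chooses $u^t$ as any measurable function of the reports through round $t$ and its own randomness. An *informed* server also sees the counts through round $t$. A server is defined for every dimension and knows all problem parameters. In at most $S$ rounds it may perform a *reset*: it broadcasts a model, which becomes $x_i^t$ for every $i$. The protocol of [1] has $S=0$.

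The *error* of an output $\hat w$ is $\mathrm E\|\nabla f(\hat w)\|^2$. In our lower bounds, $\hat w$ may be any randomized function of the whole run, including all counts and local models. This covers the time-averaged criterion of [1].

### 3.2 Algorithm Design of Paced Gradient Averaging

Our server, Paced Gradient Averaging (PGA), spreads each gradient step over many rounds. Let $\mu$ be the mean count.

**Algorithm 1** Paced Gradient Averaging (PGA)

**Input:** an integer $B>D$. Set $w_0=0$, $n=\lfloor T/(4B)\rfloor$ and $q=\lceil n/(S+1)\rceil$.

**For** phase $k=0,\dots,n-1$:

1. For $B$ rounds, broadcast $0$. Let $\hat g_k$ be the average of all reports in these rounds, and set $w_{k+1}=w_k-\hat g_k/(2L)$.
2. For $B$ rounds, broadcast $\hat g_k/(2L\mu B)$.
3. For $B$ rounds, act according to the version.
   - *Standard:* broadcast $0$. If $q$ divides $k+1$ and $k+1<n$, use the last round for a reset to $w_{k+1}$.
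   - *Informed:* broadcast $u^t=\frac1{NK_m^2}\sum_iK_i^t(x_i^{t-1}-w_{k+1})$.
4. For $B$ rounds, broadcast $0$.

**Return** a uniformly random one of $w_0,\dots,w_{n-1}$, or $0$ if $n=0$.

The informed version computes the base models from (1) and uses no resets. Its step 3 is a damped randomized Kaczmarz iteration [13].

### 3.3 Rationale of the Bounds

The following intuition explains the rate $1/\sqrt T$. To lower the loss by $\Delta$ along a slope $\epsilon$, a model must travel a distance $\Delta/\epsilon$. If it does so in $T$ equal moves, the random counts displace it by about $\Delta/(\epsilon\sqrt T)$. An $L$-smooth loss can hide a gradient of size $\epsilon$ in a region of radius $\epsilon/L$. The two lengths agree when $\epsilon^2\approx L\Delta/\sqrt T$.

A proof must also handle two other strategies. First, after a single large jump, a constant fraction of the clients land exactly on target. We exclude this by forcing the path to turn in logarithmically many hidden directions. Second, the server can steer using feedback. In Theorem 1, the clients that matter report only zeros until they find the hidden region. In Theorem 3, the server knows every position, and we show that $o(N)$ rounds of steering cannot gather a constant fraction of the clients.

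## 4 CONVERGENCE ANALYSIS

We use the following assumptions.

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Bounded Variance).** Stochastic gradients use independent samples, are unbiased, and have variance at most $\sigma^2$.

**Assumption 3 (Bounded Gradients).** Stochastic gradients have second moment at most $G^2$, where $G^2\ge L\Delta+\sigma^2$.

**Assumption 4 (Random Counts).** The $K_i^t$ are i.i.d. on $\{1,\dots,K_m\}$, with mean $\mu$ and variance $v\mu^2>0$. They are independent of the samples and of the server's randomness.

Assumptions 1–3 are those of [1], with $G$ not too small. Under Assumption 4, no client is faster than another on average. An *instance* is a choice of dimension, losses and gradient oracles satisfying Assumptions 1–3. Our hard instances are heterogeneous and high-dimensional. Unless stated otherwise, $c,C>0$ denote constants that depend only on the law of the counts.

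### 4.1 Main Results

We begin with the lower bound for unreported counts.

**Theorem 1.** *Let $N\ge2S+2$ and $T\ge CH^2(S+1)^3\ln^3(NT)$. For every $\eta\le1/L$, every standard server with at most $S$ resets, and every output rule, there is an instance with exact gradients on which*
$$\mathrm E\|\nabla f(\hat w)\|^2\ge\frac{cL\Delta}{\sqrt{T(S+1)^3}}.$$

**Theorem 2.** *Let $\Lambda=\sqrt{vT/(S+1)}$ for standard PGA, and $\Lambda=K_m\sqrt{2N}$ for informed PGA. With $B=\lceil\max\{D+1,\Lambda,\sqrt{\sigma^2T/(NL\Delta)}\}\rceil$, on every instance,*
$$\mathrm E\|\nabla f(\hat w)\|^2\le70\left(\frac{L\Delta(D+1+\Lambda)}{T}+\sqrt{\frac{L\Delta\sigma^2}{NT}}\right)+3L^2\eta^2H^2G^2 .$$

The last term is negligible for small $\eta$. Taking $S=0$ in both theorems gives the optimal rate.

**Corollary 1.** *Let $S=0$, $N\ge2$, $\sigma^2\le NL\Delta$ and $T\ge CH^2\ln^3(NT)$. The best worst-case error over all standard servers and stepsizes $\eta\le1/L$ is $\Theta(L\Delta/\sqrt T)$.*

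**Remark:** This rate does not depend on $N$. It also holds for $\sigma=0$, where equal counts would allow the rate $O(1/T)$ of gradient descent. For a fixed delay, random counts therefore square the number of rounds, from $L\Delta/\epsilon^2$ to $(L\Delta/\epsilon^2)^2$.

Next, we let the server see each count before it chooses the vector that this count will multiply.

**Theorem 3.** *Let $\sigma>0$ and $T\ge N\ge2$, and suppose that*
$$\theta=\frac{S+1}{N}+\frac{T}{N^2}\le1 .$$
*For every $\eta\le1/L$, every informed server with at most $S$ resets, and every output rule, there is an instance on which*
$$\mathrm E\|\nabla f(\hat w)\|^2\ge c'\,\theta^{-1/7}\frac{L\Delta}{\sqrt{NT}}.$$
*Here $c'>0$ depends only on the law of the counts, $D$ and $\sigma^2/(L\Delta)$.*

For $T\ge N$ and small $\eta$, the better version of PGA has error $O((1+\theta^{-1/2})/\sqrt{NT})$. We thus obtain the threshold for linear speedup.

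**Corollary 2.** *Fix $L,\Delta,G,D$, the law of the counts and $\sigma>0$, and let $T\ge N\ge2$. Informed servers can attain worst-case error $O(1/\sqrt{NT})$ if and only if $S+T/N=\Omega(N)$. When $T=o(N^2)$, the condition $S=\Omega(N)$ is necessary and sufficient for both kinds of server.*

**Remark:** For the purpose of linear speedup, one reset is worth about $N$ rounds of steering.

Finally, we determine the rate of the server in [1].

**Theorem 4.** *Consider the averaging server with $N\ge2$ and $\sigma>0$, and let $\mathcal E=(L^2\Delta^2\sigma^2/(NT))^{1/3}$. Suppose that $T$ is large enough in terms of $N,L,\Delta,\sigma,G,D$ and the law of the counts.*

*(a) For every $\eta\le1/L$ and every output rule, some instance has error at least $c\mathcal E$.*

*(b) For $\eta=(N\Delta/(L^2\sigma^2T^2))^{1/3}$, the models $w^t=-\mu\sum_{r\le t}u^r$ satisfy $\frac1T\sum_{t=0}^{T-1}\mathrm E\|\nabla f(w^t)\|^2\le C\mathcal E$ on every instance.*

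**Remark:** The averaging server passes gradient noise into its broadcasts, and the counts turn that noise into lasting differences between models. PGA averages the noise first. This improves the exponent of $T$ from $1/3$ to the optimal $1/2$ with the same client rule.

### 4.2 Discussions

**Comparison with AFL-DGA.** The proof of [1, Lemma 1] writes the corrected part of every client's model as the same sum of global gradients. By (1), these sums have different weights. The factor $K_i^t$ appears in step 1, the displayed correction and the worked example of [1, Section 3.2], although the pseudocode omits it. Our results concern the rule with this factor.

**Comparison with DGA and AFL.** Base models stay equal if all clients remove their local steps and apply the same multiple of the broadcast, as in DGA. Differences also do not accumulate if clients download a model whenever they participate, as in AFL. Our lower bounds do not apply to those designs. Theorem 1 shows that changing the server alone cannot replace them.

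## 5 CONCLUSION AND FUTURE WORK

We have studied count-scaled delayed gradient averaging with i.i.d. counts. In the regimes stated above, we found the rate of the averaging server, the optimal rate of standard servers without resets, and the threshold for linear speedup with reported counts.

Two gaps remain. For standard servers with $T\gg N^2$, our bounds place the number of resets needed for linear speedup between order $N^{1/3}$ and order $N$. Below the threshold of Corollary 2, our upper and lower bounds have different powers of $\theta$. Convex losses and client-specific messages are also left for future work.

## A LEMMAS AND PROOFS

### A.1 The hard function

Fix a smooth $\psi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,3]$ and $0$ on $[4,\infty)$. Fix an absolute constant $\beta\in(0,1/4]$ such that $z\mapsto\beta z_1\psi(\|z\|)$ is $1$-smooth and has gradient norm at most $1/4$ in every dimension.

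Let $\lambda\ge20$ and $M\ge2$. Define $V$ by $V(0)=0$ and
$$V'(z)=\operatorname{sign}(z-\lambda)\min\{1,\operatorname{dist}(z,[-1,1]\cup\{\lambda\})\}.$$
For $y\in\mathbb R^M$, let
$$b_j(y)=-\beta y_j\,\psi\big(\|(y_1-\lambda,\dots,y_{j-1}-\lambda,y_j)\|\big),\qquad F(y)=\sum_{j=1}^M\big(V(y_j)+b_j(y)\big).$$
The supports of the $b_j$ are disjoint, since $b_j$ requires $|y_j|\le4$ and every later one requires $|y_j-\lambda|\le4$.

Take orthonormal $e_1,\dots,e_M\in\mathbb R^d$ and write $y_j=\langle x,e_j\rangle$. For an absolute constant $C_1\ge1$ chosen below, let $R=C_1\lambda M$, $Q(0)=0$ and $Q'(r)=\min\{(r-R)_+,C_1\sqrt M\}$. Set
$$\Psi_0(x)=\psi(\|x\|/R)\sum_jV(y_j)+Q(\|x\|),\qquad \Psi_j(x)=\psi(\|x\|/R)\,b_j(y),\qquad \Phi=\sum_{j=0}^M\Psi_j .$$

**Lemma 1.** *There are absolute constants $C_0,C_1\ge1$ with the following properties.*

*(a) Any sum of distinct $\Psi_j$, even with some terms $V(y_j)$ deleted, is $C_0$-smooth and has gradient norm at most $C_0\sqrt M$. If $\Psi_0$ is omitted, the gradient norm is at most $C_0$.*

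*(b) $\Phi(0)-\inf\Phi\le\lambda M+1$.*

*(c) If $\|x\|\ge3R$ or $|y_M|\le1$, then $\|\nabla\Phi(x)\|\ge\beta/4$.*

**Proof:** (a) Any partial sum of $F$ vanishes at $0$, is $2$-smooth, and has gradient norm at most $2\sqrt M$. Its absolute value is thus at most $8R\sqrt M$ for $\|x\|\le4R$. The cutoff $\psi(\|x\|/R)$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$. Since $R\ge\sqrt M$, the product is $O(1)$-smooth and has gradient norm at most $C_2\sqrt M$, with constants independent of $C_1$. Set $C_1=\max\{C_2+1,8/\beta\}$. The term $Q(\|x\|)$ is $1$-smooth with gradient norm at most $C_1\sqrt M$. Without $\Psi_0$, the same argument applies with $1/4$ in place of $2\sqrt M$.

(b) This follows from $\Phi(0)=0$, $V\ge-\lambda$, $|\sum_jb_j|\le1$ and $Q\ge0$.

(c) If $\|x\|\ge3R$, then $Q'(\|x\|)=C_1\sqrt M$, so $\|\nabla\Phi(x)\|\ge1$. Now let $\|x\|<3R$ and $|y_M|\le1$, so that the cutoff equals $1$.

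We claim that $\|\nabla F(y)\|\ge\beta$. Otherwise, $\sum_jV'(y_j)^2<1/4$. Let $j$ be the first index with $|y_j|<3/2$. For $l<j$, we have $|V'(y_l)|=|y_l-\lambda|$. Hence the argument of $\psi$ in $b_j$ is less than $2$, and $\partial_jF=V'(y_j)-\beta\le-\beta$. This contradiction proves the claim.

If $Q'(\|x\|)<\beta/2$, the claim gives (c). Otherwise $\|x\|>R$. Since $zV'(z)\ge-\lambda$,
$$\langle\nabla F(y),y\rangle\ge-\lambda M-\tfrac14(\lambda\sqrt M+4)\ge-2\lambda M .$$
The radial derivative of $\Phi$ is then at least $\beta/2-2\lambda M/R\ge\beta/4$. ∎

**Scaling.** Given $C_0$-smooth losses $h_i$ and a scale $a>0$, we use $f_i(x)=a\,h_i(x\sqrt{L/(aC_0)})$. These losses are $L$-smooth. Loss gaps are multiplied by $a$, and squared gradients and variances by $aL/C_0$. A run on the $f_i$ is a rescaled run on the $h_i$ with stepsize $\eta L/C_0$. In the lower bounds, we therefore analyze the $h_i$ with $\eta\le1$.

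### A.2 Dispersion of a base model

**Lemma 2.** *Let $X=\sum_tK^t\xi^t$ be a finite sum with deterministic vectors $\xi^t$ and independent counts. Suppose that $n$ coordinates $j$ have disjoint time intervals $I_j$, of total length at most $T_0$, such that*
$$\xi_j^t=0\ \text{ for }t<\min I_j,\qquad \sum_{t\in I_j}|\xi_j^t|\ge h .$$
*There is $c_1>0$, depending only on the law of the counts, such that for all $z$ and $\alpha>0$,*
$$\mathrm E\exp(-\alpha\|X-z\|^2)\le\exp\big(-c_1\min\{n,\alpha n^2h^2/T_0\}\big). \tag{3}$$
*In particular, if $n^2h^2/T_0\ge50/c_1$, then*
$$\Pr(\|X-z\|\le5)\le\exp(-c_1n/2). \tag{4}$$

**Proof:** At least $n/2$ of the intervals have length at most $2T_0/n$. Take one of them, $I_j$, and condition on all counts after it. By Cauchy–Schwarz, $Y=X_j-z_j$ has conditional variance
$$\tau^2\ge v\mu^2h^2n/(2T_0).$$
If $\kappa$ is the kurtosis of a count, then $\mathrm EY^4\le8(\kappa+3)(\mathrm EY^2)^2$. The Paley–Zygmund inequality gives $\Pr(Y^2\ge\tau^2/2)\ge1/(32(\kappa+3))$. So the conditional expectation of $\exp(-\alpha Y^2)$ is at most $\exp(-c\min\{1,\alpha\tau^2\})$.

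Coordinates with later intervals are fixed by this conditioning. We can therefore integrate out the short intervals one at a time, earliest first, which proves (3). Markov's inequality with $\alpha=c_1n/50$ gives (4). ∎

### A.3 Hiding the directions

Split $\mathbb R^d$ into $M$ blocks of $d_0$ coordinates. Independently for each $j$, let $e_j$ be a uniformly random standard basis vector of block $j$.

A *simulated run* maintains a level $k$, and we call $e_1,\dots,e_k$ *revealed*. Within each round, it processes the clients in a fixed order. It answers queries after deleting the terms $V(y_j)$ and $\Psi_j$ for all $j>k$. The level may be raised just before an answer or between rounds, by a rule that uses only the run so far and the revealed directions.

Let $W_j$ be the span of all broadcasts and answers made before $e_j$ is revealed. If $e_j$ is never revealed, take this span at the end and include $\hat w$. Define
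$$\tilde e_j=e_j-\operatorname{Proj}_{W_j}e_j,\qquad \tilde x=(\langle x,\tilde e_j\rangle)_{j\le M}.$$
By (1) and (2), every broadcast, base model and query point that exists before $e_j$ is revealed lies in $W_j$, and so has $\tilde x_j=0$. We call $x$ *ready at level $k$* if $\sum_{j\le k}(\tilde x_j-\lambda)^2\le25$.

**Lemma 3.** *For large enough $d_0$, the following hold together with probability at least $7/8$.*

*(a) At each query answered at level $k$, all deleted terms have zero gradient, except possibly $\Psi_{k+1}$ when the query is ready at level $k$.*

*(b) If the final level is less than $M$, then $\|\nabla\Phi(\hat w)\|\ge\beta/4$.*

**Proof:** The simulated run does not use $e_j$ before revealing it, so $W_j$ is independent of $e_j$. Hence
$$\mathrm E\|\operatorname{Proj}_{W_j}e_j\|^2\le(T+NTK_m+1)/d_0 .$$
For large $d_0$, with probability at least $7/8$, all these projections have norm at most $1/(8R\sqrt M)$. Then $\|y-\tilde x\|\le1/2$ whenever $\|x\|\le4R$.

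If a query has $\|x\|>4R$, the deleted terms vanish near it. Otherwise, $|y_j|\le1/2$ for $j>k$. So $V(y_j)$ for $j>k$ and $\Psi_j$ for $j>k+1$ vanish near $x$. If $x$ is not ready, then $\|(y_j-\lambda)_{j\le k}\|>4$, and $\Psi_{k+1}$ also vanishes near $x$. This proves (a).

In case (b), $\hat w\in W_M$. Thus $\|\hat w\|>4R$ or $|\langle\hat w,e_M\rangle|\le1/2$, and Lemma 1(c) applies. ∎

We will use two further observations. First, a query that raises the level is not ready at the new level, because its new coordinate is $0$.

Second, let $t_j$ be the round of the first broadcast after $e_j$ is revealed. Suppose that a query of client $i$ in round $t$ is ready at level $j\ge1$, lies within $\lambda/4$ of $x_i^{t-D-1}$, and raises the level to $j+1$. Then coordinate $j$ of $\tilde x_i^{t-D-1}$ is at least $3\lambda/4-5\ge\lambda/2$. So $I_j=[t_j,t-D-1]$ is nonempty. If $I_j$ contains no reset, (1) gives
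$$\tilde u_j^r=0\ \text{ for }r<t_j,\qquad \sum_{r\in I_j}|\tilde u_j^r|\ge\frac{\lambda}{2K_m}. \tag{5}$$
Since $t_{j+1}=t$, the intervals obtained in this way are disjoint.

## B PROOF OF THEOREM 1

**Proof:** Set
$$J=2S+1,\qquad n=\lceil(2/c_1)\ln(8NT)\rceil,\qquad m=n+1,\qquad M=Jm+1,$$
$$T_0=\lfloor T/(S+1)\rfloor+1,\qquad \lambda=\frac{2K_m}{n}\sqrt{50T_0/c_1}.$$
The assumption on $T$ ensures that $\lambda\ge\max\{20,\,4HC_0\sqrt M,\,C_0(J+1)\}$.

*The instance.* Form groups $0,\dots,J$ of $\lfloor N/(J+1)\rfloor$ clients each. Group $s\ge1$ has loss $\Psi_{sm+1}$. Group $0$ has the sum of all other terms of $\Phi$. Any remaining clients have loss $0$. The average loss is $\Phi$ times a factor between $1/(2J+2)$ and $1/(J+1)$.

Use exact gradients and the scale $a=\Delta/(2\lambda m)$. By Lemma 1, the scaled loss gap is at most $\Delta$, and the scaled squared gradients are at most $aLC_0M\le L\Delta$.

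*The simulated run.* We divide the run into stages. Stage $s$ begins by raising the level to $(s-1)m+1$. While the level is below $sm$, each ready query of group $0$ raises it by one. The stage ends after a round with a reset, or after $T_0$ rounds.

At most $S$ stages end in each of these two ways. So the stage number never exceeds $J$, and the final level is less than $M$.

*Comparison with the real run.* On the event of Lemma 3, a simulated answer can be wrong only if, during some stage $s$, a client of group $s$ makes a ready query at level $sm$. Fix a client $i$ of group $s\ge1$ and a round $t$. Condition on all randomness except the counts of client $i$.

Through the end of stage $s$, all answers to client $i$ are $0$. The server is standard, so the broadcasts, levels and revealed $\tilde e_j$ in this period are fixed by the conditioning. Suppose that round $t$ is in stage $s$ and that the level is $sm$ at the turn of client $i$. Its query point is then $x_i^{t-D-1}$.

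Group $0$ has raised the level $n$ times in this stage. By (2), its queries lie within $HC_0\sqrt M\le\lambda/4$ of its base models. Hence (5) holds for the $n$ coordinates $(s-1)m<j<sm$. The intervals lie in this stage and end by round $t-D-1$, and no reset occurs in this stage before round $t$. The corresponding coordinates of $\tilde x_i^{t-D-1}$ are therefore
$$-\sum_{r=t_j}^{t-D-1}K_i^r\tilde u_j^r .$$
By (4) with $h=\lambda/(2K_m)$, the query is ready with probability at most $1/(8NT)$.

A union bound over $i$ and $t$ shows that, with probability at least $3/4$, the real and simulated runs coincide and $\|\nabla\Phi(\hat w)\|\ge\beta/4$. Thus, for some fixed choice of directions, the error is at least
$$\frac{c\,aL}{(S+1)^2}\ge\frac{cL\Delta}{(S+1)^2\sqrt{T_0}}\ge\frac{cL\Delta}{\sqrt{T(S+1)^3}}.\qquad∎$$

## C PROOF OF THEOREM 2

**Proof:** If $n=0$, then $\|\nabla f(0)\|^2\le2L\Delta\le8L\Delta B/T$, which suffices. Assume $n\ge1$, so that $n\ge T/(8B)$.

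Since $B>D$, all queries of client $i$ in step 1 of phase $k$ use one base model $x_{i,k}$. Let $\delta_k=\frac1N\sum_i\mathrm E\|x_{i,k}-w_k\|^2$. We split $\hat g_k-\nabla f(w_k)$ into the effects of the base models, the local steps in (2), and the sampling noise. This gives
$$\mathrm E\|\hat g_k-\nabla f(w_k)\|^2\le3L^2\delta_k+3L^2\eta^2H^2G^2+\frac{3\sigma^2}{NB}. \tag{6}$$

The counts in step 2 are independent of the past. So step 2 adds to each offset a vector with conditional mean zero and conditional second moment $v\|\hat g_k\|^2/(4L^2B)$. We claim that
$$\sum_{k<n}\delta_k\le\frac1{8L^2}\sum_{k<n}\mathrm E\|\hat g_k\|^2. \tag{7}$$

In the standard version, each added vector affects at most $q-1\le T/(4B(S+1))$ later phases. Then (7) follows from $B^2\ge vT/(S+1)$.

In the informed version, let $Y$ be the matrix with rows $x_i-w_{k+1}$, and let $K$ be the vector of counts. A round of step 3 replaces $Y$ by $Y'=(I-\alpha KK^\top)Y$, where $\alpha=1/(NK_m^2)$. Since $\alpha\|K\|^2\le1$ and $\mathrm E[KK^\top]\succeq v\mu^2I$,
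$$\mathrm E\|Y'\|_F^2\le\mathrm E\|Y\|_F^2-\alpha\,\mathrm E\|K^\top Y\|^2\le(1-\alpha v\mu^2)\,\mathrm E\|Y\|_F^2 .$$
So step 3 contracts the mean squared offset by $\rho=(1-\alpha v\mu^2)^B$. The total weight of each added vector is at most $\rho/(1-\rho)\le NK_m^2/(v\mu^2B)$. Then (7) follows from $B^2\ge2NK_m^2$ and $\mu\ge1$.

By smoothness,
$$\|\nabla f(w_k)\|^2\le4L\big(f(w_k)-f(w_{k+1})\big)-\tfrac12\|\hat g_k\|^2+\|\hat g_k-\nabla f(w_k)\|^2 .$$
Averaging over $k$ and using (6) and (7), the error is at most
$$\frac{4L\Delta}{n}+\frac{3\sigma^2}{NB}+3L^2\eta^2H^2G^2\le\frac{35L\Delta B}{T}+3L^2\eta^2H^2G^2 .$$
Finally, $B$ is at most twice the maximum that defines it. ∎

## D PROOF OF THEOREM 3

**Proof:** Set $\gamma=\theta^{1/3}$, $\lambda=\max\{20,C_0\}$ and
$$M=\big\lceil C_3\ln(2/\gamma)\sqrt{\gamma NT}\big\rceil,\qquad p=\frac{L\Delta}{\sigma^2M}.$$
Here $C_3$ is large in terms of the law of the counts, $D$ and $\sigma^2/(L\Delta)$. Since $T\ge N\ge\gamma^{-3}$, we have $\sqrt{\gamma NT}\ge1/\gamma$, so we may assume $p\le\gamma$.

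*The instance.* Give $\lfloor N/2\rfloor$ clients the loss $\Psi_0$ with exact gradients. Another $\lfloor N/2\rfloor$ clients, the *holders*, have loss $\sum_{j\ge1}\Psi_j$. Their oracle multiplies the gradient by $Z/p$, where $Z$ is a fresh Bernoulli$(p)$ coin. Any remaining client has loss $0$.

Use the scale $a=\Delta/(\lambda M)$. By Lemma 1, the scaled loss gap is at most $\Delta$. The scaled second moments are at most $L\Delta$ for the first group and $aLC_0/p\le\sigma^2$ for the holders.

*The simulated run.* Start at level $0$. While the level is below $M$, raise it by one at each ready query of a holder with $Z=1$. On the event of Lemma 3, this run equals the real one. It remains to bound the number of raises.

Call a raise in round $t$ *clean* if its client has had no other coin equal to $1$ since the start of round $t-D$. The expected number of other raises is at most $NTK_mHp^2$.

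A clean raise is made at a base model, and it is the first raise of its round. Indeed, at level $j\ge1$ the interval $I_j$ is nonempty, so $t_j<t$. Let $q_t$ count the holders whose base model $x_i^{t-D-1}$ is ready at the start of round $t$. Given the past, a clean raise occurs in round $t$ with probability at most $pK_mq_t$.

Divide the rounds into cells of length $T_0=\lceil T/(\gamma N)\rceil\le2\gamma^2N$. Cut the cells after each reset, and call the pieces *windows*. There are at most $T/T_0+1+S\le2\gamma N$ windows. Let $n=\lceil C\sqrt{T_0}\ln(2/\gamma)\rceil$. Call a round *late* if its window had at least $n+1$ clean raises before it. We will show that
$$\mathrm E\big[q_t\mathbf 1\{t\text{ is late}\}\big]\le C\gamma N. \tag{8}$$

*The limit on steering.* Let $\omega\sim\mathcal N(0,I_M/50)$ be independent of the run. With sums over $i$ taken over the holders, define
$$A^r=\sum_i\exp(\mathrm i\langle\omega,\tilde x_i^r\rangle).$$
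Then $\mathrm E_\omega|A^r|^2=\sum_{i,i'}\exp(-\|\tilde x_i^r-\tilde x_{i'}^r\|^2/100)$. Any two vectors $\tilde x_i^{t-D-1}$ counted by $q_t$ are within distance $10$, since their unrevealed coordinates vanish. Hence
$$q_t\le2\big(\mathrm E_\omega|A^{t-D-1}|^2\big)^{1/2}. \tag{9}$$

For each $\kappa$ with $\pi_\kappa=\Pr(K_i^r=\kappa)>0$, put
$$\zeta_\kappa^r=\sum_i\big(\mathbf 1\{K_i^r=\kappa\}-\pi_\kappa\big)\exp(\mathrm i\langle\omega,\tilde x_i^{r-1}\rangle),\qquad \chi_r^2=\sum_\kappa\frac{|\zeta_\kappa^r|^2}{\pi_\kappa}.$$
The vectors $\tilde x_i^{r-1}$ are determined before round $r$. Thus $\mathrm E\chi_r^2\le NK_m$.

Consider a round $r$ without a reset. Let $z_\kappa=\exp(-\mathrm i\kappa\langle\omega,\tilde u^r\rangle)$ and $\varphi_r=\sum_\kappa\pi_\kappa z_\kappa$. Since $\sum_\kappa\zeta_\kappa^r=0$,
$$A^r=\varphi_rA^{r-1}+\sum_\kappa(z_\kappa-\varphi_r)\zeta_\kappa^r .$$
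Since $\sum_\kappa\pi_\kappa|z_\kappa-\varphi_r|^2=1-|\varphi_r|^2$, Cauchy–Schwarz gives
$$|A^r|\le|\varphi_r||A^{r-1}|+\sqrt{1-|\varphi_r|^2}\,\chi_r .$$
This holds on every sample path, however $u^r$ depends on the counts.

Now let $t$ be late, let its window start at $t_0$, and write $t_*=t-D-1$. The second through $(n+1)$-th clean raises of the window give $n$ intervals in $[t_0,t_*]$ that satisfy (5). No reset occurs in $[t_0,t_*]$. Induction, using $|\varphi|x+\sqrt{1-|\varphi|^2}\,y\le\sqrt{x^2+y^2}$, yields
$$|A^{t_*}|\le N\prod_{r=t_0}^{t_*}|\varphi_r|+\Big(\sum_{r=t_0}^{t_*}\chi_r^2\Big)^{1/2}. \tag{10}$$

Freeze the realized broadcasts, and let $X,X'$ be independent copies of $\sum_{r=t_0}^{t_*}K^r\tilde u^r$ with fresh counts. By (3) and the choice of $n$,
$$\mathrm E_\omega\prod_{r=t_0}^{t_*}|\varphi_r|^2=\mathrm E\exp(-\|X-X'\|^2/100)\le\exp(-c\min\{n,n^2/T_0\})\le\gamma^2 .$$
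Bound the sum in (10) by the sum over the whole cell of $t$, which is a deterministic set of rounds. By (9) and the inequalities of Minkowski and Jensen, the left side of (8) is at most $2\gamma N+2\sqrt{NK_mT_0}$. This proves (8).

*Counting the raises.* Each window has at most $n+1$ clean raises in rounds that are not late. So the expected final level is at most
$$2\gamma N(n+1)+Cp\gamma NT+NTK_mHp^2\le C\ln(2/\gamma)\sqrt{\gamma NT}+\frac{CHL\Delta}{\sigma^2}\cdot\frac{\gamma NT}{M}.$$
This is at most $M/8$ for large $C_3$. By Markov's inequality and Lemma 3, the real run has $\|\nabla\Phi(\hat w)\|\ge\beta/4$ with probability at least $3/4$. Some fixed instance therefore has error at least $cL\Delta/M$. The theorem follows since $\sqrt\gamma\ln(2/\gamma)=O(\theta^{1/7})$. ∎

## E PROOF OF THEOREM 4

**Proof of (a):** Let $\lambda=C_4(NTL\Delta/\sigma^2)^{1/3}$ for a large constant $C_4$. Let $z=\lambda e$ for a unit vector $e$, and define
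$$U(x)=\int_0^{\|x-z\|}\min\{r,1\}\,dr,\qquad b(x)=\beta\langle x-z,e\rangle\,\psi(\|x-z\|).$$
Give $\lfloor N/2\rfloor$ clients the loss $U$. Their gradients have additive Gaussian noise that is isotropic on $e^\perp$, with total variance $\sigma_0^2=C_0\lambda\sigma^2/(L\Delta)$. Give a second group of $\lfloor N/2\rfloor$ clients the loss $\pm b$, with one common sign and exact gradients. Any remaining client has loss $0$.

With the scale $a=\Delta/\lambda$, both signs give instances. At every point, either $\|\nabla U\|=1$ or $\|\nabla b\|=\beta$. Hence
$$\|\nabla(U+b)\|^2+\|\nabla(U-b)\|^2\ge2\beta^2. \tag{11}$$

Consider the run in which the second group always receives the answer $0$. Both real runs coincide with it unless some base model $x_i^r$ of that group is within distance $4$ of $z$. Since $|\langle u^t,e\rangle|\le\eta$, this requires
$$\eta r\ge\lambda/(2K_m). \tag{12}$$

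Let $h=\eta\sigma_0/(2K_m\sqrt N)$. Condition on all randomness through round $t$, except the last noise vector of each client in the first group. Then $u^t$ is a fixed vector plus an isotropic Gaussian on $e^\perp$ of total variance at least $4h^2/3$. Project it onto the orthogonal complement of $e,u^1,\dots,u^{t-1}$, which has dimension at least $d-T$. A noncentral chi-square variable stochastically dominates the central one. So the projection has norm at least $h$ with probability tending to $1$, uniformly, as $d\to\infty$.

For large $d$, with probability at least $7/8$, every $u^t$ is therefore at distance at least $h$ from the span of its predecessors. Condition on such broadcasts, which are independent of the second group's counts. In their Gram–Schmidt basis, Lemma 2 applies to $x_i^r$ with $I_t=\{t\}$ and $n=T_0=r$. Under (12),
$$rh^2=\frac{(\eta r)^2\sigma_0^2}{4K_m^2Nr}\ge\frac{\lambda^2\sigma_0^2}{16K_m^4NT}\ge\frac{50}{c_1}$$
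for large $C_4$. Also, $r\ge\lambda/(2K_m)$ because $\eta\le1$. By (4), the probability that any such base model comes within distance $4$ of $z$ is at most $NT\exp(-c_1\lambda/(4K_m))$. This is at most $1/8$ for large $T$.

The two real runs thus have the same output with probability at least $3/4$. By (11), one of them has error at least $c\,aL\ge c\mathcal E$. ∎

**Proof of (b):** Write $\bar g^t=p^t+\epsilon^t+\nu^t$. Here $p^t=\frac1N\sum_i\nabla f_i(x_i^{t-1})$, and $\nu^t$ is the averaged sampling noise. By (1), (2) and Assumption 3, each query in round $t$ has root mean square distance at most $2\eta HG$ from $x_i^{t-1}$, even conditionally on all counts. Therefore,
$$\mathrm E\|\epsilon^t\|^2\le4L^2\eta^2H^2G^2,\qquad \mathrm E\|\nu^t\|^2\le\sigma^2/N .$$

We have $x_i^t-w^t=-\eta\sum_{r\le t}(K_i^r-\mu)\bar g^r$. Both $(K_i^r-\mu)p^r$ and $(K_i^r-\mu)\nu^r$ are martingale differences. So
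$$\mathrm E\|x_i^t-w^t\|^2\le3K_m^2\eta^2\Big(\sum_{r\le T}\mathrm E\|p^r\|^2+\frac{T\sigma^2}{N}+4T^2L^2\eta^2H^2G^2\Big). \tag{13}$$

By smoothness, Young's inequality and $\mathrm E\|\bar g^t\|^2\le G^2$,
$$\begin{aligned}\tfrac14\mathrm E\|\nabla f(w^{t-1})\|^2\le{}&\frac{\mathrm E[f(w^{t-1})-f(w^t)]}{\mu\eta}-\tfrac12\mathrm E\|p^t\|^2+\tfrac12\mathrm E\|\nabla f(w^{t-1})-p^t\|^2\\&+\mathrm E\|\epsilon^t\|^2+\tfrac12L\mu\eta G^2 .\end{aligned}$$
The quantity $\mathrm E\|\nabla f(w^{t-1})-p^t\|^2$ is at most $L^2$ times the right side of (13). For large $T$, we have $3K_m^2L^2\eta^2T\le1$, so the terms $\mathrm E\|p^t\|^2$ have a nonpositive total after summing over $t$. This leaves
$$\frac1T\sum_{t=0}^{T-1}\mathrm E\|\nabla f(w^t)\|^2\le\frac{4\Delta}{\mu\eta T}+\frac{6K_m^2L^2\eta^2T\sigma^2}{N}+O(\eta+\eta^4T^2),$$
where the last constant does not depend on $T$. For the chosen stepsize, the first two terms equal $(4/\mu+6K_m^2)\mathcal E$. The remainder is $O(T^{-2/3})$, which is at most $\mathcal E$ for large $T$. ∎
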